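# Limits of Global Inference under Correlated Errors in Sparsity-Induced Weak Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much cross-sectional error correlation the factor selection procedure of Uematsu and Yamagata (2021) tolerates, and what it can guarantee. Throughout, the loadings are bounded and the errors are serially independent and sub-Gaussian. The t-statistics are assumed to have a uniform linear representation, as they do when the factors are observed.

First, the false discovery rate (FDR) is asymptotically controlled whenever the eigenvalues of the error correlation matrix are bounded away from zero and are $o(N)$. If all factors are weak, the upper restriction can be dropped at an explicit cost. Second, this guarantee cannot be extended to the false discovery proportion (FDP). Under the correlation condition of that paper, the FDP can be close to one with nonvanishing probability. Under ours, this probability can be arbitrarily close to the nominal level. Third, suppose that all factors are weak, the correlations are at most $\bar\rho<1$ in absolute value, and all but $N^{2-\beta}$ of them are $o(1/\log N)$. Then the number of false Bonferroni rejections is asymptotically Poisson if $\beta>\bar\rho$, and need not be if $\beta<\bar\rho$. The classical sufficient condition is $\beta>2\bar\rho/(1+\bar\rho)$.

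**Keywords.** Factor selection, Cross-sectional dependence, FDR and FDP, Anderson's inequality, Berman's condition.

## 1 Introduction

In a *sparsity-induced weak factor (sWF) model*, the $k$th factor affects only $\lfloor N^{\alpha_k}\rfloor$ of the $N$ observed series. Uematsu and Yamagata (2021), henceforth UY, locate the nonzero loadings by applying a version of the Benjamini and Hochberg (1995) procedure to t-statistics. This paper studies how far the theory of that testing step can be extended when the errors are correlated across series.

### 1.1 The correlation condition

Assumption 5 of UY allows $O(N^2/\log^\xi N)$ error correlations to be as large as a constant $\bar\rho<1$, where $\xi>1$. The remaining correlations must be $O(\log^{-\xi}N)$. Their Theorem 3 deduces FDR control at level $q$ from the stronger claim that $\mathrm{FDP}\le q+o_p(1)$.

The argument rests on their Lemma 6, which asserts that standard normal variables with correlation $\rho$ satisfy
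$$\frac{\mathbb P(Z_1\ge z,\,Z_2\ge z)}{\mathbb P(Z_1\ge z)^2}\le(1-\rho^2)^{-1/2}\quad\text{for all }z\ge0 .$$
For $\rho>0$, the left side equals $\exp\{(1+o(1))\rho z^2/(1+\rho)\}$ as $z\to\infty$, so the lemma is false. This leaves open both what Assumption 5 delivers and how much of it is needed.

### 1.2 Earlier results on dependent tests

When the signals form a positive fraction of the hypotheses, a law of large numbers gives FDR control (Storey et al., 2004). Weak factors make the signals sparse and the critical value diverge. For this regime, Liu and Shao (2014) allow each variable $O(N^\gamma)$ non-negligible correlations, with $\gamma<(1-\bar\rho)/(1+\bar\rho)$. Javanmard and Javadi (2019) use a similar condition.

The same exponent appears in the normal comparison method of Berman (1964) for Gaussian extremes; see Hüsler (1983) and Isaev et al. (2021) for nonstationary arrays. Heiny et al. (2026) go beyond it for one particular field. In that field each variable is correlated with about $N^{1/2}$ others, and they obtain the Gumbel law for all correlations below $1/2$.

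Without restrictions, two-sided Gaussian tests can violate the nominal FDR (Dobriban, 2026), by a factor that diverges as $q\to0$ (Lei, 2026). Wei (2026, Proposition 4.5) shows that this persists when the smallest eigenvalue of the correlation matrix is close to one. Shang and Guo (2026) give dimension-free FDR bounds under decaying correlations. Sun (2026) gives small-correlation expansions outside the sparse regime, and Zhang (2026) studies the global null.

### 1.3 Contributions

We prove three results under Assumptions 1–3 below.

Theorem 1 replaces Assumption 5 by the requirement that the average absolute correlation tend to zero, at any rate. It needs a lower bound on the eigenvalues, which UY also impose in their Section 1.1. The proof uses a feature of sWF models with bounded loadings: a fixed fraction of the nonzero loadings are large. Our restriction on the signals is thus stronger than that of Liu and Shao (2014), while the permitted number of strongly correlated pairs rises from about $N^{2/(1+\bar\rho)}$ to $o(N^2)$.

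Theorem 2 shows that this control in expectation does not extend to the FDP. The claim $\mathrm{FDP}\le q+o_p(1)$ can fail under Assumption 5 for every $\xi$, even with observed factors. Under the conditions of Theorem 1, almost all discoveries can be false with probability almost $q$.

Theorem 3 concerns the largest null statistics when all factors are weak. It finds the exact exponent of the number of correlated pairs up to which they must behave as if independent. For every arrangement of these pairs, the exponent $(1-\bar\rho)/(1+\bar\rho)$ improves to $1-\bar\rho$, and no larger exponent works.

### 1.4 Notational remarks and organization

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $Q=1-\Phi$ and $G=2Q$. We write $x_+=\max(x,0)$, and $\lesssim$ denotes an inequality up to a constant. Limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one.

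Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material.

## 2 Model and Inferential Methodology

Let $\mathbf X=\mathbf F\mathbf B'+\mathbf E$, where $\mathbf F=(f_{tk})$ is $T\times r$, $\mathbf B=(b_{ik})$ is $N\times r$, and $\mathbf E=(e_{ti})$ is $T\times N$. Here $r$ is fixed and $T=\lfloor N^\tau\rfloor$ for some $\tau>0$. Let $\sigma_i^2=\operatorname{Var}(e_{ti})$, and let $\mathbf\Omega=(\rho_{ij})$ be the correlation matrix of $\mathbf e_t$. Write $\mathcal S$ for the support of $\mathbf B$, and put
$$s=|\mathcal S|,\qquad p=Nr,\qquad \ell=\log p,\qquad \Lambda(u)=pG(u).$$

Given statistics $\mathtt T_{ik}$, let $R(u)$ be the number of pairs $(i,k)$ with $|\mathtt T_{ik}|\ge u$. Let $V(u)$ be the number of such pairs in $\mathcal S^c$.

**Procedure 1** (UY). Fix $q\in(0,1)$. Let $\bar u=(2\ell-a_1\log\ell+a_2)^{1/2}$ for constants $a_1>3$ and $a_2>0$, and compute
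$$\hat u=\inf\{u\in[0,\bar u]:\ \Lambda(u)\le q\max(R(u),1)\}.$$
If the set is empty, take $\hat u=\sqrt{2\ell}$. Select the pairs with $|\mathtt T_{ik}|\ge\hat u$.

The error measures are $\mathrm{FDP}=V(\hat u)/\max(R(\hat u),1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$.

## 3 Theory

**Assumption 1** (Factor loadings). Column $k$ of $\mathbf B$ has $N_k=\lfloor N^{\alpha_k}\rfloor$ nonzero entries, where $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. Moreover, $\sum_ib_{i1}^2\gtrsim N_1$ and $\max_{i,k}|b_{ik}|\lesssim1$.

**Assumption 2** (Factors and errors). We have $\mathbf F'\mathbf F/T=\mathbf I_r$ and $T^{-1}\sum_t\|\mathbf f_t\|^3=O_p(1)$. The vectors $\mathbf e_t$ are i.i.d., centered and independent of $\mathbf F$. The $\sigma_i$ are bounded, and the $e_{ti}/\sigma_i$ are uniformly sub-Gaussian.

**Assumption 3** (Linear representation). With $Z_{ik}=T^{-1/2}\sum_te_{ti}f_{tk}/\sigma_i$,
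$$\mathtt T_{ik}=(1+\delta_{ik})\big(\sqrt T\,b_{ik}/\sigma_i+Z_{ik}\big)+r_{ik},$$
where $\max_{i,k}|\delta_{ik}|=o_p(1/\ell)$ and $\max_{i,k}|r_{ik}|=o_p(\ell^{-1/2})$.

**Remark 1.** With observed factors, Assumption 2 implies Assumption 3 for the usual least squares t-statistics. In that case $r_{ik}=0$, and Bernstein's inequality gives $\max|\delta_{ik}|=O_p(\sqrt{\ell/T})$.

With latent factors, UY state such a representation for the debiased SOFAR estimator, and we do not re-derive it. It then restricts $\mathbf\Omega$ by itself, because an error component stronger than a factor would be mistaken for one. Our results concern the testing step. In particular, $\lambda_{\max}(\mathbf\Omega)$ is unbounded in our examples. Assumption 5 of UY permits this, although the model in their Section 1.1 does not.

### 3.1 Theory on the false discovery rate

For $\kappa\in(0,1)$, define
$$a=\sqrt{1-\kappa^2},\qquad D(u)=\frac{a^7\exp\{-u^2/(2a^2)\}}{\pi\kappa^3u^4},\qquad z_q=G^{-1}(q).$$

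**Theorem 1** (FDR control). *Suppose that Assumptions 1–3 hold and that $\lambda_{\min}(\mathbf\Omega)\ge\kappa^2$ for a constant $\kappa\in(0,1)$.*

*(a) If $\lambda_{\max}(\mathbf\Omega)=o(N)$, then $\limsup\mathrm{FDR}\le q$.*

*(b) If $\alpha_1<1$, then $\limsup\mathrm{FDR}\le q+D(z_q)$, with no condition on $\lambda_{\max}(\mathbf\Omega)$.*

Since $\lambda_{\max}^2\le\sum_{i,j}\rho_{ij}^2\le N\lambda_{\max}$, the condition in (a) is equivalent to $N^{-2}\sum_{i,j}|\rho_{ij}|\to0$. It therefore follows from Assumption 5 of UY. Part (b) also allows pervasive omitted factors in the errors. For $q=0.1$ and $\kappa^2=1/2$, its bound is below $0.1008$.

**Remark 2.** The proof uses the telescoping idea of Benjamini and Yekutieli (2001). Their positive dependence condition is unavailable here. We replace $\hat u$ by a threshold whose continuation regions are symmetric and convex, and apply the inequality of Anderson (1955). The use of that inequality in simultaneous inference goes back to Šidák (1967).

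### 3.2 Theory on the false discovery proportion

**Theorem 2** (Failure of FDP control). *Let $r=1$, and fix $\alpha_1,q\in(0,1)$. Let the nonzero loadings equal one, let the errors be Gaussian with unit variances, and suppose that Assumptions 2 and 3 hold.*

*(a) For every $\xi>1$, there are matrices $\mathbf\Omega$ with at most $N^2/\log^\xi N$ nonzero off-diagonal entries such that*
$$\liminf\mathbb P(\mathrm{FDP}>y)>0\quad\text{for every }y<1 .$$

*(b) For every $\varepsilon\in(0,1)$, there are matrices $\mathbf\Omega$ with at most $\varepsilon N^2$ nonzero off-diagonal entries such that*
$$\liminf\mathbb P(\mathrm{FDP}>1-\varepsilon)\ge q-\varepsilon .$$

*In both constructions, $\max_{i\ne j}|\rho_{ij}|\to0$ and $\lambda_{\min}(\mathbf\Omega)\to1$.*

The example in (a) satisfies Assumption 5 of UY, so no correction of their Lemma 6 can derive FDP control from that assumption. Theorem 1(a) applies to both examples. By Markov's inequality, it gives $\limsup\mathbb P(\mathrm{FDP}>1-\varepsilon)\le q/(1-\varepsilon)$. Hence (b) is sharp as $\varepsilon\to0$.

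**Remark 3.** In both examples, the normalized count of false discoveries is asymptotically a product of many independent averages. Such products resemble the likelihood ratios of sparse detection problems (Ingster, 1997).

### 3.3 Theory on the family-wise error rate

UY compare their procedure with the Bonferroni correction. The next theorem shows when correlation can make that correction more conservative than it is under independence.

**Theorem 3** (Sharp Berman-type condition). *Suppose that Assumptions 1–3 hold with $\alpha_1<1$, and fix $\bar\rho\in(0,1)$ and $\beta>0$. Suppose that, for some $w=o(1/\log N)$,*
$$\max_{i\ne j}|\rho_{ij}|\le\bar\rho,\qquad \#\{(i,j):i\ne j,\ |\rho_{ij}|>w\}\le N^{2-\beta}.\tag{1}$$
*Let $u=u_N$ satisfy $\Lambda(u)\to\nu\in(0,\infty)$.*

*(a) If $\beta>\bar\rho$, then $V(u)$ converges in distribution to the Poisson law with mean $\nu$.*

*(b) If $\beta<\bar\rho$, there are matrices $\mathbf\Omega$ satisfying (1) with $w=0$ for which $V(u)\to_p0$.*

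Thus, when $\beta>\bar\rho$, the largest absolute null statistic has the usual Gumbel limit. The family-wise error rate of the Bonferroni correction at level $q$ then tends to $1-e^{-q}$. When $\beta<\bar\rho$, it can tend to zero. For $\bar\rho=1/2$, the permitted number of correlated partners per series rises from nearly $N^{1/3}$ to nearly $N^{1/2}$.

**Remark 4.** For $\bar\rho<\beta<2\bar\rho/(1+\bar\rho)$, the variance of $V(u)$ can diverge, and (1) supplies no structure on which to truncate. We instead build a random walk from the correlated exceedances. We then compare its escape from small sets with its spectrum, in the spirit of Arora et al. (2015). The example in (b) is a variant of the random energy model of Derrida (1981).

## 4 Conclusion

Under Assumptions 1–3, the three error criteria need different restrictions on dependence. Given a lower bound on the eigenvalues, FDR control needs only a vanishing average absolute correlation. FDP control can fail when the fraction of correlated pairs is any fixed negative power of $\log N$. With weak factors, the Poisson limit for false Bonferroni rejections is guaranteed below the critical fraction $N^{-\bar\rho}$, and this exponent is exact.

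We do not know whether $D(z_q)$ can be removed from Theorem 1(b). We also leave open whether FDP control holds once the fraction of correlated pairs decays faster than every power of $\log N$.

# Supplementary Material

From now on, a single index $i\in\mathcal S^c$ labels the null hypotheses. Let $\mathcal Z\sim N(\mathbf 0,\mathbf I_r\otimes\mathbf\Omega)$ and
$$\mathcal V(u)=\#\{i\in\mathcal S^c:|\mathcal Z_i|\ge u\}.$$
We use Mills' bounds $u\le\phi(u)/Q(u)\le u+1/u$ for $u>0$.

Given $\mathbf F$, the $Z_{ik}$ are uniformly sub-Gaussian, so $\max|Z_{ik}|=O_p(\sqrt\ell)$. By Assumption 3, we can fix a sequence $\epsilon_N=o(\ell^{-1/2})$ with $\epsilon_N\ge8\ell^{-2}$ such that, with high probability,
$$\max_{i\in\mathcal S^c}|\mathtt T_i-Z_i|\le\epsilon_N/4 .\tag{A.1}$$

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

*Proof.* Fix $\delta\in(0,1)$ and put $M=(1-\delta)/\{q(1+\delta)\}$. Take $\delta$ so small that $(1-\delta)M>1$.

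*Step 1: a bound involving only the nulls.* By Assumption 1, at least $c_0s$ loadings are bounded away from zero, for a constant $c_0\in(0,1]$. With high probability, all their statistics exceed $\bar u$ in absolute value. We work on this event.

Define $u_+$ by $\Lambda(u_+)=qc_0s$. Since $\Lambda(\bar u)$ grows only as a power of $\ell$, we have $u_+\le\bar u$ eventually, and hence $\hat u\le u_+$. Continuity of $\Lambda$ and monotonicity of $R$ give $\Lambda(\hat u)\le qR(\hat u)$. In particular, $\hat u\ge z_q$.

Define a grid by $\Lambda(u_j)=qp(1+\delta)^{-j}$, so that $u_0=z_q$. Let $J=O(\ell)$ be the last index with $u_J\le u_+$. Let $j_*$ be the first index with $\Lambda(u_{j_*})\le(1+\delta)qs/\delta$. Then $0\le J-j_*=O(1)$. Put $v_j=V(u_j)/\Lambda(u_j)$.

If $\hat u\in[u_j,u_{j+1})$, then
$$\mathrm{FDP}\le qV(\hat u)/\Lambda(\hat u)\le q(1+\delta)v_j\le v_j/M .$$
If moreover $j<j_*$, then $qs\le\delta\Lambda(\hat u)$. Together with $\Lambda(\hat u)\le qs+qV(\hat u)$, this forces $v_j\ge M$. Consequently $\mathrm{FDP}\le\Psi(v_0,\dots,v_J)$, where
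$$\Psi(v)=\min\Big\{1,\ \max\Big[\max_{j\ge j_*}\frac{v_j}{M},\ \frac1\delta\Big(\max_{j}\frac{v_j}{M}-1+\delta\Big)_+\Big]\Big\}.$$
With $u_j'=u_j-\epsilon_N$, Lemma 1 gives
$$\mathrm{FDR}\le\mathbb E\,\Psi\big((\mathcal V(u_j')/\Lambda(u_j'))_j\big)+o(1).$$

*Step 2: smoothing.* Since $\lambda_{\min}(\mathbf\Omega)\ge\kappa^2$, we can write $\mathcal Z=Y+\kappa\varepsilon$. Here $\varepsilon$ is a standard normal vector, and $Y$ is an independent centered Gaussian vector with $\operatorname{Var}Y_i=a^2$. Set
$$H_u(y)=\Phi\Big(\frac{y-u}{\kappa}\Big)+\Phi\Big(\frac{-y-u}{\kappa}\Big),\qquad W_j=\frac1{\Lambda(u_j')}\sum_{i\in\mathcal S^c}H_{u_j'}(Y_i).$$
Given $Y$, the count $\mathcal V(u_j')$ is a sum of independent indicators with total mean $\Lambda(u_j')W_j$. Therefore
$$\sum_j\mathbb E\Big|\frac{\mathcal V(u_j')}{\Lambda(u_j')}-W_j\Big|^2\le\sum_j\frac1{\Lambda(u_j')}\to0 .$$
As $\Psi$ is Lipschitz in the maximum norm,
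$$\mathrm{FDR}\le\mathbb E\Psi(W)+o(1).\tag{A.2}$$

By Gebelein (1941), functions of two jointly normal variables with correlation $\rho$ have absolute correlation at most $|\rho|$. For fixed $j$, it follows that
$$\operatorname{Var}W_j\le\operatorname{Var}\{\mathcal V(u_j')/\Lambda(u_j')\}\lesssim N^{-2}\sum_{i,l}|\rho_{il}| .$$
Since $\mathbb EW_j\le1$, the condition of (a) implies
$$W_j\le1+o_p(1)\quad\text{for each fixed }j.\tag{A.3}$$
If $\alpha_1=1$, then $J=O(1)$, and (A.2) and (A.3) give $\limsup\mathrm{FDR}\le1/M$. Letting $\delta\to0$ proves (a) in this case. Assume from now on that $\alpha_1<1$.

*Step 3: the last grid points are equivalent.* Now $j_*\to\infty$ and $u_{j_*}\to\infty$. Mills' bounds then give $u_J-u_{j_*}\to0$.

The function $H_u/G(u)$ is the density of the law of $Y_i$ given $|\mathcal Z_i|\ge u$, relative to its unconditional law. Given $\mathcal Z_i=z$, the law of $Y_i$ is $N(a^2z,a^2\kappa^2)$. Two such laws are within $L^1$ distance $|z-z'|/\kappa$. The mean overshoot of $|\mathcal Z_i|$ above $u$ is at most $1/u$. Hence, for $j_*\le j\le J$,
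$$\mathbb E|W_j-W_{j_*}|\le\kappa^{-1}\big(u_J-u_{j_*}+2/u'_{j_*}\big)\to0 .$$
There are boundedly many such $j$. We may therefore replace $W$ in (A.2) by $W^*=(W_{\min(j,j_*)})_j$.

*Step 4: a convex stopping rule.* Let $\psi(x)=\Phi(x)$ for $x\le0$, and $\psi(x)=1/2+\phi(0)x$ for $x>0$. This function is convex, and $0\le\psi(x)-\Phi(x)\le\phi(0)x_+^3/6$.

Define $\widetilde H_u$ and $\widetilde W_j$ as in Step 2, with $\psi$ in place of $\Phi$. Then $\widetilde W_j$ is an even convex function of $Y$, and
$$0\le\widetilde H_u(y)-H_u(y)\le C_u(y):=\frac{\phi(0)}{6\kappa^3}(|y|-u)_+^3 .$$
Moreover,
$$\mathbb EC_u(Y_i)\le\frac{\phi(0)}{6\kappa^3}\cdot\frac{2\phi(u/a)}a\int_0^\infty x^3e^{-ux/a^2}\,dx=D(u).$$
The ratio $D/G$ is decreasing, because its logarithmic derivative is at most $-u/a^2-4/u+u+1/u<0$.

In case (b), let $j_0=0$. In case (a), let $j_0$ be any fixed positive integer. Let $\hat\jmath$ be the first $j\in[j_0,j_*]$ with $\widetilde W_j>(1-\delta)M$, and set $\hat\jmath=j_*$ if there is none. We claim that, with high probability,
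$$\Psi(W^*)\le\frac{\widetilde W_{\hat\jmath}}{(1-\delta)M}.\tag{A.4}$$
If such a $j$ exists, the right side exceeds one. Otherwise $W_j\le(1-\delta)M$ for $j_0\le j\le j_*$. In case (a), (A.3) extends this to $j<j_0$ with high probability. Then $\Psi(W^*)\le W_{j_*}/M$, which gives (A.4).

For $j_0\le j<j_*$, the event $\{\hat\jmath>j\}$ is a closed symmetric convex set of values of $Y$. Apply Lemma 2 with $U=\mathcal Z_i$ and $h_j(x)=1\{x\ge u_j'\}/G(u_j')$. Conditioning on $Y$ then gives
$$\mathbb E\big[H_{u'_{\hat\jmath}}(Y_i)/G(u'_{\hat\jmath})\big]\le1 .$$
Next apply Lemma 2 with $U=Y_i$ and $h_j(x)$ proportional to $(x-u_j')_+^3$. These densities have increasing likelihood ratios, so they are stochastically ordered. Since $D/G$ decreases, we obtain
$$\mathbb E\big[C_{u'_{\hat\jmath}}(Y_i)/G(u'_{\hat\jmath})\big]\le D(u'_{j_0})/G(u'_{j_0}).$$
Sum these two bounds over $i\in\mathcal S^c$ and divide by $p$. By (A.2) and (A.4),
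$$\limsup\mathrm{FDR}\le\frac{1+D(u_{j_0})/G(u_{j_0})}{(1-\delta)M}.$$
For (a), let $j_0\to\infty$ and then $\delta\to0$. For (b), recall that $u_0=z_q$ and let $\delta\to0$. □

### A.2 Proof of Theorem 2

*Proof.* Define $u_*$ by $\Lambda(u_*)=qs$, so that $u_*^2\sim2(1-\alpha_1)\ell$. With high probability, all $s$ non-null statistics exceed $\bar u$. On this event,
$$\hat u\le u_*,\qquad \mathrm{FDP}=\frac{V(\hat u)}{V(\hat u)+s}.\tag{A.5}$$

*The design.* Take components $h=1,\dots,k$, with sizes $m_h\le\ell^{O(1)}$ and amplitudes $\mu_h\ge1$ such that $\sum_h\mu_h^2\le\ell^{1/3}$. A *cell* is a choice, for every $h$, of a label $j_h\in\{1,\dots,m_h\}$ and a sign $\varsigma_h\in\{-1,1\}$. There are $N^{o(1)}$ cells.

Assign equally many null series to each cell, leaving fewer series unassigned than there are cells. For a series $i$ in a cell, set
$$Z_i=Y_i+\sqrt{1-v}\,\varepsilon_i,\qquad Y_i=\frac1{u_*}\sum_h\varsigma_h\mu_hg_{hj_h},\qquad v=\frac{\sum_h\mu_h^2}{u_*^2}.$$
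For all other series, set $Z_i=\varepsilon_i$. The $g_{hj}$ and $\varepsilon_i$ are independent standard normal variables.

Let $\mathbf\Omega$ be the covariance matrix of this vector. Since the errors are Gaussian, the vector $Z$ of Assumption 3 has exactly this law. We have $\max_{i\ne j}|\rho_{ij}|\le v\to0$ and $\lambda_{\min}(\mathbf\Omega)\ge1-v$. Two series are correlated only if they share a label, so at most $N^2\sum_hm_h^{-1}$ off-diagonal entries are nonzero.

By Lemma 3, for every fixed $x\in(0,1]$,
$$\frac{V(xu_*)}{\Lambda(xu_*)}=L(x)+o_p(1),\tag{A.6}$$
where
$$L(x)=\prod_hS_h(x),\qquad S_h(x)=\frac1{m_h}\sum_{j=1}^{m_h}\cosh(x\mu_hg_{hj})\,e^{-x^2\mu_h^2/2}.$$

*Part (a).* Take $k=\lceil\ell^{1/4}\rceil$ components of common size $m=\lceil k^{4\xi+1}\rceil$, so that $k/m\le\ell^{-\xi}$. Define $z$ by $kmQ(z)=1$. Give every component the amplitude $\mu=z-(z^2-2\log m)^{1/2}$. Then $z^2\asymp\log\ell$, so the conditions of the design hold eventually. Also,
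$$\mu z-\mu^2/2=\log m,\qquad \mu/z\to1-(4\xi+2)^{-1/2}\in(1/2,1).$$
Thus $z-\mu$ and $2\mu-z$ are both positive and of order $z$. Furthermore,
$$\phi(z-\mu)=m^{-1}e^{\mu^2}\phi(2\mu-z)=m\phi(z).$$
By Mills' bounds, both $Q(z-\mu)$ and $m^{-1}e^{\mu^2}Q(2\mu-z)$ are $O(mQ(z))=O(1/k)$.

Let $\widetilde S_h=S_h(1)\,1\{\max_j|g_{hj}|\le z\}$. For a standard normal $g$,
$$\mathbb E\widetilde S_h=\mathbb P(|g+\mu|\le z)\,\mathbb P(|g|\le z)^{m-1}\ge1-O(1/k).$$
Using $\cosh^2y\le\cosh2y$ for the diagonal terms, we also have
$$\mathbb E\widetilde S_h^2\le1+m^{-1}e^{-\mu^2}\,\mathbb E[e^{2\mu g};\,g\le z]=1+m^{-1}e^{\mu^2}Q(2\mu-z)\le1+O(1/k).$$
By independence and the Paley–Zygmund inequality, there is a constant $c>0$ such that $\mathbb P(\prod_{h'\ne h}\widetilde S_{h'}\ge c)\ge c$.

For fixed $A>0$, consider the events
$$E_h=\Big\{\max_j|g_{hj}|\ge z+A/\mu\Big\}\cap\Big\{\prod_{h'\ne h}\widetilde S_{h'}\ge c\Big\}.$$
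They are disjoint, because on $E_h$ only component $h$ has a variable exceeding $z$ in absolute value. On $E_h$ we have $S_h(1)\ge e^A/2$, and so $L(1)\ge ce^A/2$. By independence and $z/\mu<2$,
$$\mathbb P(E_h)\gtrsim mQ(z+A/\mu)\gtrsim e^{-2A}/k .$$
Hence $\liminf\mathbb P(L(1)\ge ce^A/2)>0$ for every $A$. By (A.5) and (A.6), $V(\hat u)\ge qs\{L(1)+o_p(1)\}$. Choosing $A$ large proves (a).

*Part (b).* Fix an integer $n$ and a number $A>1$. Put
$$\theta=n^{-1/4},\qquad d_l=A^{2l-1},\qquad x_l=1-A^{-2l}\qquad(l=1,\dots,n).$$
Use $n$ groups, each with $k_0=\lceil\log\ell\rceil$ components. The components of group $l$ have amplitude $\sqrt{d_l}$ and size $\lceil k_0\cosh(d_l)/\theta^2\rceil$. The fraction of correlated pairs is then at most $n\theta^2/\cosh A$.

The variables $\cosh(x\sqrt d\,g)e^{-x^2d/2}$ have mean one, moments of all orders, and covariance function $\cosh(xx'd)-1$. By the central limit theorem, the sum of $S_h(x)-1$ over group $l$ converges in finite-dimensional distributions to a centered Gaussian process $X_l$ with
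$$\operatorname{Cov}\{X_l(x),X_l(x')\}=\theta^2\,\frac{\cosh(xx'd_l)-1}{\cosh d_l}.$$
Over the same group, the mean of $\sum(S_h(x)-1)^2$ tends to $\operatorname{Var}X_l(x)$, and its variance is $O(1/k_0)$. Also, $\sum\mathbb E|S_h(x)-1|^3=O(k_0^{-1/2})$. Expanding the logarithm gives, jointly at $x_1,\dots,x_n$,
$$\log L(x)\to_d\sum_{l=1}^n\Big\{X_l(x)-\tfrac12\operatorname{Var}X_l(x)\Big\},$$
where the $X_l$ are independent.

Now let $A\to\infty$. The covariance of $X_l(x_j)$ and $X_l(x_{j'})$ tends to $\theta^2$ if $l\le\min(j,j')$, and to zero otherwise. The limiting law of $(L(x_j))_{j\le n}$ therefore approaches that of
$$\big(\exp\{\mathcal B(j\theta^2)-j\theta^2/2\}\big)_{j\le n},$$
where $\mathcal B$ is a standard Brownian motion.

The continuous martingale $\exp\{\mathcal B(t)-t/2\}$ starts at one and tends to zero, so it exceeds $1/q$ with probability $q$. As $n\to\infty$, the mesh $\theta^2$ tends to zero and the horizon $n\theta^2$ diverges. We can thus choose first $n$ and then $A$ so that $n\theta^2/\cosh A\le\varepsilon$ and, by (A.6),
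$$\liminf\mathbb P\Big(\max_{j\le n}\frac{V(x_ju_*)}{\Lambda(x_ju_*)}>\frac1q\Big)\ge q-\varepsilon .$$
On this event, $\hat u\le x_ju_*$ for the maximizing $j$. Hence
$$V(\hat u)\ge\Lambda(x_nu_*)=N^{1-x_n^2(1-\alpha_1)+o(1)}.$$
This exceeds $s$ by a positive power of $N$, and (A.5) proves (b). □

### A.3 Proof of Theorem 3

*Proof.* Apply Lemma 1 with a single threshold and $\Psi(v)=\min\{1,(\Lambda(u)v-j+1)_+\}$, for each integer $j\ge1$. Since $\Lambda(u\pm\epsilon_N)\to\nu$, it suffices to prove both parts for $\mathcal V(u)$.

*Part (a).* We may assume $\beta<1$. List the $n=2|\mathcal S^c|$ variables $\pm\mathcal Z_i$, $i\in\mathcal S^c$, as $\zeta_1,\dots,\zeta_n$, with correlation matrix $\Gamma=(\gamma_{ij})$. Let $\mathcal X=\{i:\zeta_i\ge u\}$. Then
$$\mathcal V(u)=|\mathcal X|,\qquad nQ(u)\to\nu,\qquad u^2\sim2\log n,\qquad \max_{i\ne j}\gamma_{ij}\le\bar\rho .$$
Join distinct $i$ and $j$ by an edge if $|\gamma_{ij}|>w$. There are $O(n^{2-\beta})$ edges. Call an edge *heavy* if $\gamma_{ij}\ge\eta:=\beta/4$, and *light* otherwise.

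*Step 1: light edges.* For a light edge,
$$\mathbb P(i,j\in\mathcal X)\le\mathbb P(\zeta_i+\zeta_j\ge2u)\le n^{-2/(1+\eta)+o(1)}.$$
Since $2\eta<\beta$, the expected number of light edges inside $\mathcal X$ tends to zero.

*Step 2: heavy edges.* Choose, by a fixed rule, a maximal matching $\mathcal M$ among the heavy edges inside $\mathcal X$. Define
$$K_{ij}=\mathbb P(\{i,j\}\in\mathcal M)/Q(u).$$
The matrix $K$ is symmetric with nonnegative entries, and its row sums are at most one.

Fix $\beta'\in(\bar\rho,\beta)$. A set $\mathcal A$ contains at most $(|\mathcal X\cap\mathcal A|-1)_+$ edges of $\mathcal M$. By Lemma 4, there is therefore a $c>0$ such that
$$\sum_{i,j\in\mathcal A}K_{ij}\le n^{-c}|\mathcal A|\quad\text{whenever }|\mathcal A|\le n^{1-\beta'} .$$
Lemma 5 now gives
$$\frac{2\eta\,\mathbb E|\mathcal M|}{nQ(u)}\le\frac{\operatorname{tr}(K\Gamma)}n\to0 .$$
Remove from $\mathcal X$ the matched vertices and the endpoints of the light edges inside $\mathcal X$. By maximality, the remaining set $\mathcal X_0$ contains no edge. We have shown that $\mathbb E|\mathcal X\setminus\mathcal X_0|\to0$.

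*Step 3: the Poisson limit.* We use a size-bias coupling; see Barbour et al. (1992). Let $\zeta^+$ be an independent standard normal variable conditioned to be at least $u$. The vector
$$\zeta^{(i)}=\zeta+(\zeta^+-\zeta_i)\Gamma_{\cdot i}$$
has the law of $\zeta$ given $i\in\mathcal X$. Let $\mathcal X^{(i)}$ be its exceedance set.

Except with probability $o(Q(u))$, we have $|\zeta^+-\zeta_i|\le4u$. In that case each coordinate other than $i$ and its neighbors moves by at most $4wu$. Since $wu^2\to0$, non-adjacent pairs satisfy $\mathbb P(i,j\in\mathcal X)\lesssim Q(u)^2$. Hence $\mathbb E|\mathcal X_0|^2=O(1)$, and
$$\mathbb E\big[|\mathcal X|;\,\mathcal X\ne\mathcal X_0\big]\le\mathbb E|\mathcal X\setminus\mathcal X_0|+\big\{\mathbb E|\mathcal X_0|^2\,\mathbb P(\mathcal X\ne\mathcal X_0)\big\}^{1/2}\to0 .\tag{A.7}$$

Let $I$ be an independent uniform index. Each of the following holds with high probability.

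- The set $\mathcal X^{(I)}$ contains no neighbor of $I$. The failure probability is at most the left side of (A.7) divided by $nQ(u)$.
- The set $\mathcal X$ contains neither $I$ nor a neighbor of $I$. The failure probability is $O(n^{1-\beta}Q(u))$.
- No $\zeta_j$ lies within $4wu$ of $u$. The failure probability is $O(wu^2)$.

Thus $|\mathcal X^{(I)}|=|\mathcal X|+1$ with high probability. For each $j\ge1$, it follows that
$$j\,\mathbb P(|\mathcal X|=j)=nQ(u)\,\mathbb P(|\mathcal X^{(I)}|=j)=\nu\,\mathbb P(|\mathcal X|=j-1)+o(1).$$
The laws of $|\mathcal X|$ are tight, and this recursion identifies every limit point as Poisson with mean $\nu$.

*Part (b).* Divide the series into $\lceil N^\beta\rceil$ blocks whose sizes differ by at most one. Let the correlation be $\bar\rho$ within blocks and zero between them. Then (1) holds with $w=0$.

We can write $\mathcal Z_i=\sqrt{\bar\rho}\,g_{b(i)}+\sqrt{1-\bar\rho}\,\varepsilon_i$, with $r\lceil N^\beta\rceil$ independent block variables $g_b$. Fix $\beta'\in(\beta,\bar\rho)$. The event $E=\{\max_b|g_b|\le\sqrt{\beta'}\,u\}$ has high probability. Given $\mathcal Z_i=z$, the law of $g_{b(i)}$ is $N(\sqrt{\bar\rho}\,z,1-\bar\rho)$. Therefore
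$$\mathbb E[\mathcal V(u);E]\le\Lambda(u)\,Q\Big(\frac{(\sqrt{\bar\rho}-\sqrt{\beta'})\,u}{\sqrt{1-\bar\rho}}\Big)\to0 .\qquad\square$$

## B Lemmas and their Proofs

**Lemma 1.** *Suppose that Assumptions 2 and 3 hold. Take $O(\ell)$ thresholds $u_j\gtrsim1$ with $\Lambda(u_j)\gtrsim1$. Let $\Psi$ take values in $[0,1]$, be nondecreasing in each coordinate, and be $C$-Lipschitz in the maximum norm, for a constant $C$. Suppose that $\Psi(v)=1$ whenever $\max_jv_j\ge C$. Put*
$$\pi_\pm=\mathbb E\,\Psi\Big(\Big(\frac{\mathcal V(u_j\pm\epsilon_N)}{\Lambda(u_j\pm\epsilon_N)}\Big)_j\Big).$$
*Then*
$$\pi_+-o(1)\le\mathbb E\,\Psi\big((V(u_j)/\Lambda(u_j))_j\big)\le\pi_-+o(1).$$

*Proof.* We prove the upper bound. The lower bound follows by reversing the shifts.

Let $\chi(x)=1/(1+e^{-x})$, and define
$$U_j(z)=\sum_{i\in\mathcal S^c}\ \sum_{\pm}\chi\big(\ell^3(\pm z_i-u_j+\epsilon_N/2)\big).$$
By (A.1) and $\ell^3\epsilon_N/4\ge2\ell$, with high probability and for all $j$,
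$$V(u_j)\le U_j(Z)+1/p,\qquad U_j(\mathcal Z)\le\mathcal V(u_j-\epsilon_N)+2/p .$$
Also, $\Lambda(u_j-\epsilon_N)/\Lambda(u_j)\to1$ uniformly in $j$.

Convolve $\Psi$ with a smooth product kernel supported on $[-1/\ell,1/\ell]$ in each coordinate, and call the result $\Psi_\ell$. This changes its values by $O(1/\ell)$. It therefore suffices to show that $\mathbb Eg(Z)-\mathbb Eg(\mathcal Z)\to0$, where
$$g(z)=\Psi_\ell\big((U_j(z)/\Lambda(u_j))_j\big).$$

The partial derivatives of $\Psi_\ell$ of orders one to three are $O(\ell^3)$. They vanish if some coordinate exceeds $C+1$. For $d\le3$ we have $|\chi^{(d)}|\lesssim\chi$, so the absolute values of the $d$th partial derivatives of $U_j$ sum to $O(\ell^{3d}U_j)$. By the chain rule, the absolute values of the third partial derivatives of $g$ sum to at most $\ell^{O(1)}$, uniformly in $z$.

Now use Lindeberg's method, as in Chatterjee (2006). Given $\mathbf F$, the vector $Z$ is a sum of the independent vectors $T^{-1/2}\mathbf f_t\otimes(e_{ti}/\sigma_i)_i$. Replace them one at a time by independent centered Gaussian vectors with the same covariances. Since $\mathbf F'\mathbf F/T=\mathbf I_r$, the final sum has the law of $\mathcal Z$.

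In each Taylor expansion, the expectations of the terms up to second order agree. The third moment of a maximum of $N$ uniformly sub-Gaussian variables is $O(\ell^{3/2})$. The total conditional error is thus at most
$$\ell^{O(1)}\,T^{-3/2}\sum_t\|\mathbf f_t\|^3=o_p(1).$$
Since $g$ is bounded, the unconditional error tends to zero. □

**Lemma 2.** *Let $(Y,U)$ be centered and jointly Gaussian, with $U$ scalar. Let $\hat\jmath\in\{j_0,\dots,j_*\}$ be a function of $Y$ such that $\{\hat\jmath>j\}$ is closed, symmetric and convex for $j_0\le j<j_*$. Let $h_j\ge0$ be probability densities relative to the law of $|U|$, and suppose that the laws they define increase stochastically with $j$. Then $\mathbb Eh_{\hat\jmath}(|U|)\le1$.*

*Proof.* Given $U=u$, the vector $Y$ is a fixed centered Gaussian vector shifted by $u\mathbf c$, for some fixed $\mathbf c$. Anderson's inequality states that the probability of a symmetric convex set is then even in $u$ and nonincreasing in $|u|$. Apply this to $\{\hat\jmath>j\}$. By the stochastic ordering,
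$$\mathbb E\big[(h_{j+1}-h_j)(|U|)\,1\{\hat\jmath>j\}\big]\le0 .$$
The result follows by taking expectations in
$$h_{\hat\jmath}=h_{j_0}+\sum_{j=j_0}^{j_*-1}(h_{j+1}-h_j)\,1\{\hat\jmath>j\}.\qquad\square$$

**Lemma 3.** *Relation (A.6) holds for the design of Section A.2.*

*Proof.* There are $\ell^{O(1)}$ variables $g_{hj}$, and $\sum_h\mu_h\le\ell^{1/3}$. Hence
$$\max_i|Y_i|=O_p\big(\ell^{-1/6}\sqrt{\log\ell}\big)=o_p(1),\qquad vu_*=O(\ell^{-1/6}).$$
Let $u=xu_*\pm\epsilon_N$. We have the identity
$$\frac{(u-y)^2}{2(1-v)}=\frac{u^2}2-uy+\frac{vu^2}2+\frac{(y-vu)^2}{2(1-v)} .$$
Together with Mills' bounds, it gives, uniformly over $y\in\{\pm Y_i\}$,
$$\frac{Q\big((u-y)/\sqrt{1-v}\big)}{Q(xu_*)}=(1+o_p(1))\exp\big(xu_*y-x^2u_*^2v/2\big).$$
For either sign, the average of the last exponential over all cells is exactly $L(x)$. Also $\mathbb EL(x)=1$, and the cells contain $(1-o(1))N$ series.

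Consider the ratio $\#\{i\in\mathcal S^c:|Z_i|\ge u\}/\Lambda(xu_*)$. The unassigned nulls contribute $o(1)$ to its mean. Its conditional mean given the $g_{hj}$ is therefore $L(x)+o_p(1)$. Its expected conditional variance is $O(1/\Lambda(xu_*))=o(1)$. By (A.1), $V(xu_*)$ lies between the counts for the two choices of $u$ with high probability. □

**Lemma 4.** *In the setting of Section A.3(a), let $\beta'\in(\bar\rho,1)$. There is a $c>0$ such that, for large $n$ and all $\mathcal A$ with $|\mathcal A|\le n^{1-\beta'}$,*
$$\mathbb E(|\mathcal X\cap\mathcal A|-1)_+\le n^{-c}|\mathcal A|\,Q(u).$$

*Proof.* The left side equals
$$|\mathcal A|Q(u)-1+\mathbb P\Big(\max_{i\in\mathcal A}\zeta_i<u\Big).$$
By Slepian (1962), the last probability cannot decrease when correlations are increased. We may thus take $\zeta_i=\sqrt{\bar\rho}\,g+\sqrt{1-\bar\rho}\,\varepsilon_i$ for $i\in\mathcal A$, with independent standard normal $g$ and $\varepsilon_i$.

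Fix a small $\theta>0$, and split according to whether $g>(\sqrt{\bar\rho}+\theta)u$. On this event count single exceedances, and on its complement count pairs. The expectation is then at most
$$|\mathcal A|\,\mathbb P\big(\zeta_i\ge u,\ g>(\sqrt{\bar\rho}+\theta)u\big)+|\mathcal A|^2\,Q(u)\,Q\Big(\frac{(1-\bar\rho-\theta)u}{\sqrt{1-\bar\rho}}\Big).$$
The variable $g-\sqrt{\bar\rho}\,\zeta_i$ is independent of $\zeta_i$ and has variance below one. Hence the first probability is at most
$$Q((1+\theta/2)u)+Q(u)Q(\theta u/2)\le n^{-\theta^2/4+o(1)}Q(u).$$
The second term, divided by $|\mathcal A|Q(u)$, is at most $n^{\bar\rho-\beta'+2\theta+o(1)}$. Choose $\theta<(\beta'-\bar\rho)/2$. □

**Lemma 5.** *Fix $0<\beta'<\beta<1$ and $c>0$. Let $\Gamma$ be an $n\times n$ correlation matrix in which $O(n^{2-\beta})$ entries exceed $w$ in absolute value, where $w\to0$. Let $K$ be symmetric, with nonnegative entries and row sums at most one. Suppose that*
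$$\sum_{i,j\in\mathcal A}K_{ij}\le n^{-c}|\mathcal A|\quad\text{whenever }|\mathcal A|\le m:=n^{1-\beta'} .$$
*Then $\operatorname{tr}(K\Gamma)/n\to0$.*

*Proof.* We may assume $c<\beta-\beta'$. Put $\theta=n^{-c/2}$ and $y_0=3/(m\theta)$. Multiplication by $K$ increases neither the $\ell_1$ norm nor the maximum norm.

Let $x\ge0$ satisfy $\|x\|_1\le1$ and $\|x\|_\infty\le y$, where $y\ge y_0$. Define
$$\mathcal A_1=\{j:x_j>\theta y/2\},\qquad\mathcal A_2=\{j:(Kx)_j>\theta y\}.$$
Then $|\mathcal A_1\cup\mathcal A_2|\le3/(\theta y)\le m$. For every $j$,
$$(Kx)_j\le\theta y/2+y\sum_{i\in\mathcal A_1}K_{ji}.$$
For $j\in\mathcal A_2$, the first term on the right is less than $(Kx)_j/2$. Consequently,
$$\sum_{j\in\mathcal A_2}(Kx)_j\le2y\sum_{i,j\in\mathcal A_1\cup\mathcal A_2}K_{ij}\le2y\theta^2\cdot\frac3{\theta y}=6\theta .$$
So after discarding mass at most $6\theta$, one multiplication by $K$ lowers the bound on the maximum from $y$ to $\theta y$.

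Fix an even integer $L\ge2/c$, so that $\theta^L\le1/n<y_0$. Start from a coordinate vector with $y=1$, and discard mass at each step until the bound falls below $y_0$. This writes every column of $K^L$ as a sum of two nonnegative vectors. One has maximum at most $y_0$, and the other has total mass at most $6L\theta$. Separating the entries of $\Gamma$ that exceed $w$ in absolute value from the rest, we get
$$\frac{\operatorname{tr}(K^L\Gamma)}n\le w+6L\theta+O(n^{1-\beta}y_0)=w+6L\theta+O\big(n^{\beta'-\beta+c/2}\big)\to0 .$$

Finally, let $\mathbf v_1,\dots,\mathbf v_n$ be orthonormal eigenvectors of $K$. Since $\Gamma$ is positive semidefinite with trace $n$, the weights $\mathbf v_l'\Gamma\mathbf v_l/n$ are nonnegative and sum to one. Jensen's inequality, applied to the eigenvalues of $K$ with these weights, gives
$$\Big(\frac{\operatorname{tr}(K\Gamma)}n\Big)^L\le\frac{\operatorname{tr}(K^L\Gamma)}n\to0 .\qquad\square$$
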